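# Distributed remote estimation over the collision channel: a derivative-free proof of quasi-convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors that share a wireless medium must decide on their own which measurements are worth the risk of a collision. This paper considers $n$ sensors that use a common threshold to report to a fusion center over a collision channel of capacity $k$. For independent and identically distributed observations with finite variance and a symmetric, everywhere positive density, Zhang, Vasconcelos, Cui, and Mitra proved that the mean-squared error is strictly quasi-convex in the threshold and has a unique minimizer. A simpler, self-contained proof of their theorem is given under the same assumptions. One inequality replaces the value of the delivered measurements by a function of the number of transmitters, and the theorem then follows from the convexity or concavity of powers. Neither derivatives of the cost nor order statistics are needed.

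## I. Introduction

In a large sensor network, the channel to the fusion center can usually carry only a few packets at once. A natural way to ration it without coordination is to let each sensor transmit only when its measurement is large. A low threshold causes collisions, while a high one leaves the channel unused.

Zhang, Vasconcelos, Cui, and Mitra [1, Theorem 1] showed that this trade-off is well behaved. For independent and identically distributed (i.i.d.) observations with finite variance and a symmetric, positive density, the mean-squared error (MSE) is strictly quasi-convex in the threshold, however many modes the density has. The optimal threshold is therefore unique and can be found by a one-dimensional search. Our goal is a simpler proof of this theorem.

### A. Related Literature

Threshold strategies for one-shot estimation over the collision channel were studied by Vasconcelos and Martins [3]. Existence and uniqueness of the optimal common threshold for capacity $k$ appear in [1] and in the conference paper [2]. The proof in [1] differentiates the cost, divides by the density of an order statistic, and shows that the quotient increases through zero. We know of no simpler earlier proof. Our comparisons refer to the May 2020 arXiv text of [1].

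A related problem arises in slotted ALOHA with multiple-packet reception. Zhang, Lo, Shu, and Li [4] proved that the transmission probability maximizing the chance of delivery by a deadline is unique. They also analyze derivatives, and they use the odds of transmission as a variable, as we do.

The two devices in our proof are known in other settings. The first is the supporting-line bound for a tail expectation, which underlies the Rockafellar–Uryasev formula for conditional value-at-risk [5]. The second, Lemma 2, is an instance of the variation-diminishing property of Bernstein polynomials [6]. We prove it by a substitution that makes a sum of powers concave, an idea used by Feliu and Telek [7, Section 4] in their work on Descartes' rule of signs. Both devices are proved below in a few lines, and no cited result is assumed.

### B. Contributions

This paper simplifies both parts of the argument in [1], under the same assumptions.

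- A single sign change yields the estimator and the cost. This replaces the case analyses in Lemmas 1 and 2 and Appendix A of [1].
- Strict quasi-convexity is proved by comparing three thresholds directly. The distribution of the observations is removed by one inequality, and what remains is a sum of concave terms. This replaces the derivative computation in Appendix B of [1].

## II. Problem Formulation

We use the model of [1]. Fix integers $1\le k\le n$. Sensor $i$ observes $X_i$, where $X_1,\dots,X_n$ are i.i.d. copies of a random variable $X$ with $\mathbf E[X^2]<\infty$, whose density satisfies $f_X(x)=f_X(-x)>0$ for all $x\in\mathbb R$.

**Definition 1 (Threshold strategy).** Under the threshold $t\ge0$, the decision of sensor $i$ is $D_i\triangleq\mathbf 1(|X_i|\ge t)$, and the sensor sends the packet $(i,X_i)$ when $D_i=1$. The number of transmitters and the transmission probability are
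$$
N\triangleq D_1+\dots+D_n,\qquad q(t)\triangleq\mathbf P(|X|\ge t).
$$

**Definition 2 (Collision channel of capacity $k$).** If $N\le k$, the channel output $Y$ is the set of transmitted packets, which may be empty. If $N>k$, it consists of a collision symbol and the indices of the transmitters.

**Problem 1.** Minimize over $t\ge0$ the normalized MSE
$$
\mathcal J_{n,k}(t)\triangleq\frac1n\sum_{i=1}^n\mathbf E\big[(X_i-\hat X_i)^2\big],\qquad \hat X_i\triangleq\mathbf E[X_i\mid Y].
$$

*Remark 1.* Finite variance is implicit in [1], where $\mathbf E[X^2]$ is a term of the cost. Since $f_X$ is positive, $q$ is strictly decreasing and $0<q(t)<1$ for $t>0$.

## III. Optimal Decentralized Scheme

### A. Quasi-convexity of Problem 1

We first express the cost through the value delivered by one sensor. Let
$$
C\triangleq\mathbf 1(D_2+\dots+D_n<k)
$$
indicate that the other sensors leave room for sensor 1. Note that $C$ is independent of $X_1$.

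**Lemma 1.** *Under the assumptions of Section II,*
$$
\mathcal J_{n,k}(t)=\mathbf E[X^2]-R(t),\qquad R(t)\triangleq\mathbf E[X_1^2D_1]\,\mathbf E[C]. \tag{1}
$$

*Proof.* The packet of sensor 1 is delivered exactly when $D_1C=1$, so $X_1D_1C$ is a function of $Y$. Replacing $X_1$ by $-X_1$ preserves the joint law and all decisions, and it leaves $Y$ unchanged when $D_1C=0$. Hence $\mathbf E[X_1(1-D_1C)\mid Y]=0$, that is, $\hat X_1=X_1D_1C$. The MSE of sensor 1 is therefore $\mathbf E[X_1^2(1-D_1C)]=\mathbf E[X^2]-R(t)$. By symmetry, every sensor has the same MSE. ∎

Since $\mathbf E[C]$ is the binomial probability denoted $F_{n,k}(t)$ in [1], Eq. (1) is the cost function of [1, Theorem 1]. The next lemma does not involve the observations.

**Lemma 2.** *Let $\phi_0,\dots,\phi_n$ be real numbers with $\phi_0\le\dots\le\phi_{k-1}$ and $\phi_j=0$ for $j>k$. Define*
$$
B(q)\triangleq\sum_{j=0}^n\phi_j\binom nj q^j(1-q)^{n-j}. \tag{2}
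$$
*For every $c>0$, the set $\{q\in(0,1):B(q)>c\}$ is an interval, possibly empty.*

*Proof.* See Appendix A. ∎

**Theorem 1 (Zhang, Vasconcelos, Cui, and Mitra).** *Let $1\le k\le n$, and let the observations be i.i.d. with finite variance and a symmetric, everywhere positive density. Then $\mathcal J_{n,k}$ is continuous and strictly quasi-convex:*
$$
\mathcal J_{n,k}(T)<\max\{\mathcal J_{n,k}(S),\mathcal J_{n,k}(U)\}\qquad\text{whenever }0\le S<T<U. \tag{3}
$$
*It has a unique minimizer $T^\star$ on $[0,\infty)$.*

*Proof.* See Appendix B. ∎

*Remark 2.* The idea is to bound $R$ from above by a function $B(q(t))$ that touches it at $T$ and at no other positive threshold. A dip of $R$ at $T$ would force a dip of $B$, which Lemma 2 forbids. The values of the binomial coefficients play no role in the concavity argument, so no manipulation of factorials is needed.

*Remark 3.* Apart from symmetry and finite variance, the proof uses only that the law of $X$ has no atoms and gives positive probability to every nonempty open interval. In particular, $f_X$ need not be continuous.

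## IV. Conclusions

For i.i.d. observations with finite variance and a symmetric, positive density, we have reproved that the MSE of a common threshold strategy over the collision channel is strictly quasi-convex and has a unique minimizer. The proof separates the source from the channel. The source enters through a supporting-line inequality, and the channel through the signs of the coefficients in a binomial average.

## Appendix A: Proof of Lemma 2

Let $s$ be the largest index $j<k$ with $\phi_j<c$, and set $s=-1$ if there is none. The variable
$$
u\triangleq\Big(\frac q{1-q}\Big)^{k-s}
$$
is increasing in $q\in(0,1)$. Since the binomial probabilities sum to one,
$$
\frac{B(q)-c}{q^s(1-q)^{n-s}}=\sum_{j=0}^n\binom nj(\phi_j-c)\,u^{\frac{j-s}{k-s}}. \tag{4}
$$
Every term on the right is concave in $u>0$:

- For $s<j<k$, the coefficient is nonnegative and the exponent lies in $(0,1)$.
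- For $j=k$, the term is linear.
- For $j\le s$ or $j>k$, the coefficient is negative and the exponent is at most $0$ or greater than $1$.

A concave function is positive on an interval, and the denominator in (4) is positive. The lemma follows. ∎

## Appendix B: Proof of Theorem 1

For each fixed $t$, almost surely no $|X_i|$ equals $t$, so $R$ is continuous by dominated convergence. If $k=n$, then $C=1$ and $\mathcal J_{n,k}(t)=\mathbf E[X^2\mathbf 1(|X|<t)]$ is strictly increasing, which proves the theorem with $T^\star=0$. Assume from now on that $k<n$. By (1),
$$
R(0)=0,\qquad R(t)>0\ \text{ for }t>0,\qquad \lim_{t\to\infty}R(t)=0. \tag{5}
$$

Fix $T>0$ and put $a\triangleq\mathbf E[\max\{X^2-T^2,0\}]$. Under any threshold $t>0$,
$$
\mathbf E[(X_1^2-T^2)D_1]\le a,
$$
because the best choice is to keep exactly the positive values of $X_1^2-T^2$. Equality holds at $t=T$. It fails at every other $t$, since $|X_1|$ lies strictly between $t$ and $T$ with positive probability. Add $T^2\mathbf E[D_1]$ to both sides, multiply by $\mathbf E[C]>0$, and use independence to obtain
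$$
R(t)\le\mathbf E\big[(a+T^2D_1)C\big]\qquad(t>0),\quad\text{with equality if and only if }t=T. \tag{6}
$$

Now condition on $N$, which is binomial with parameters $n$ and $q(t)$. Given $N=j$, sensor 1 transmits with probability $j/n$. Moreover, $C$ equals $1$, $D_1$, or $0$ according as $j<k$, $j=k$, or $j>k$. The right side of (6) is therefore $B(q(t))$, where
$$
\phi_j=\begin{cases}a+T^2j/n,& j<k,\\ (a+T^2)k/n,& j=k,\\ 0,& j>k.\end{cases}
$$
These numbers do not depend on $t$, and they satisfy the hypotheses of Lemma 2.

Suppose that (3) fails, so that $R(S)\ge R(T)$ and $R(U)\ge R(T)$ for some $0\le S<T<U$. By (5), $c\triangleq R(T)>0$ and $S>0$. Then (6) gives
$$
B(q(S))>c,\qquad B(q(T))=c,\qquad B(q(U))>c.
$$
Since $q(T)$ lies between $q(U)$ and $q(S)$, this contradicts Lemma 2. Thus (3) holds.

Finally, continuity and (5) show that $R$ attains its maximum, so $\mathcal J_{n,k}$ has a minimizer. Two distinct minimizers would violate (3) at their midpoint. ∎

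## References

[1] X. Zhang, M. M. Vasconcelos, W. Cui, and U. Mitra, "Distributed remote estimation over the collision channel with and without local communication," arXiv:2005.11438, May 2020. Journal version: *IEEE Trans. Control Netw. Syst.*, 2022.

[2] X. Zhang, M. M. Vasconcelos, W. Cui, and U. Mitra, "An optimal symmetric threshold strategy for remote estimation over the collision channel," in *Proc. IEEE ICASSP*, 2020.

[3] M. M. Vasconcelos and N. C. Martins, "Optimal estimation over the collision channel," *IEEE Trans. Autom. Control*, vol. 62, no. 1, pp. 321–336, 2017.

[4] Y. Zhang, Y.-H. Lo, F. Shu, and J. Li, "Optimal slotted ALOHA under delivery deadline constraint for multiple-packet reception," arXiv:1706.00350, 2017.

[5] R. T. Rockafellar and S. Uryasev, "Optimization of conditional value-at-risk," *J. Risk*, vol. 2, no. 3, pp. 21–41, 2000.

[6] I. J. Schoenberg, "On variation diminishing approximation methods," in *On Numerical Approximation*, R. E. Langer, Ed. Madison: Univ. of Wisconsin Press, 1959, pp. 249–274.

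[7] E. Feliu and M. L. Telek, "On generalizing Descartes' rule of signs to hypersurfaces," arXiv:2107.10002, 2021.
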